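# COUNTING OSCILLATORY MODES IN MULTICHANNEL RECORDINGS: SHARP THRESHOLDS FOR FEW MODES IN GAUSSIAN NOISE, WITH DAMPING AND UNKNOWN SPATIAL COVARIANCE

Claude

*Autonomous unpublished manuscript*

A PREPRINT

## ABSTRACT

Suppose that $m$ channels record $N$ noisy samples of a real signal with $d$ poles, two for each oscillatory mode. We determine how strong the signal must be for $d$ to be recovered exactly.

Let $\Delta$ be the spectral-norm distance from the signal to the signals with fewer poles. Let $n\le N$ bound the lifetimes of its poles, and let $\Theta_m(x)$ be the positive root of $\theta-m\log(1+\theta/m)=2x$. In white Gaussian noise of unknown variance $\sigma^2$, the asymptotic minimax threshold for an exact count is $\Delta^2=\sigma^2\Theta_m(\log n)$, for every growth of $m$. If the spatial covariance is arbitrary and unknown, and $m/N$ is bounded by a constant below one, the threshold for the whitened signal is $\Theta_m(\log n)/\sqrt{1-m/N}$.

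Both statements assume $k\log D=o(\log n)$. Here $D\ge\log N$ is a known bound on $d$, and $k\ge2$ bounds the number of poles that crowd together. The poles may be damped, amplified or repeated, and no separation is needed when $k\ge d$.

The upper bounds follow from an oracle theorem valid for arbitrary noise. The counting rules are not claimed to be computationally efficient.

**Keywords** Multichannel singular spectrum analysis · Number of oscillatory modes · Damped sinusoids · Noise floor · Minimax threshold · Spatially correlated noise

## 1 Introduction

An array of sensors driven by a few oscillators records the same frequencies and damping rates in all its channels. The question of this paper is how weak an oscillator may be before the number of oscillators can no longer be read from the record.

Bernadotte and Menshikov [1] give a sufficient condition. For a recording $X=S+E$ they stack the $L\times K$ Hankel matrices of the channels, $K=N-L+1$, into $\mathcal H_L(X)$. For a signal with $\mu$ modes put $d=2\mu$, $\lambda_d=\sigma_d(\mathcal H_L(S))^2/K$ and $\rho=\|\mathcal H_L(E)\|^2/K$. Their Theorem 2 states that a singular-value threshold returns $d$ whenever

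$$\lambda_d>4\rho. \tag{1}$$

If only $\rho$ is known about the noise, the constant cannot be lowered. Take one undamped mode $S$ whose integer period divides $L$ and $K$. The recording $S/2$ equals both $S+(-S/2)$ and $0+S/2$, and $\lambda_2=4\rho$.

For random noise, however, (1) can be far from necessary. It asks for an energy linear in the number of channels, and for an energy of order $N/n$ from a mode that lives for $n$ samples (Section 6.2). We replace it by conditions that are sufficient and, in the minimax sense, necessary.

1. For arbitrary noise, a test of residuals counts exactly once $\Delta$ exceeds the square root of a threshold set at or above the scan floor, plus two correction terms (Theorem 1). The leading coefficient is one.
2. For independent strictly sub-Gaussian noise of unknown variance, the condition $\Delta/\sigma>\sqrt{\Theta_m(\log n)}+C\sqrt{\Theta_m(k\log D)}$ suffices. This holds for large $N$, for $\log N\le D\le N^{1/10}$ and for every $m$ (Theorem 2). The rule does not know $n$ or $k$.
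3. For Gaussian noise that is white in time and has an unknown spatial covariance, the threshold is multiplied by $(1-m/N)^{-1/2}$. This holds when $m/N\le c_0<1$ and $k\log D=o(\log n)$ (Theorem 3).
4. In Gaussian noise and under the same growth conditions, no rule improves either constant (Theorem 4).

For $n=N$ the sharp statements cover $o(\log N/\log\log N)$ poles in arbitrary position. They also cover $N^{o(1)}$ poles if only boundedly many crowd together.

### 1.1 Relation to earlier work

Consistent estimation of a fixed number of undamped sinusoids in one channel is classical [2, 3]. So is the level $2\sigma^2\log N$, which comes from the maximum of the periodogram and underlies the penalty of [4]. Detection boundaries for many weak sinusoids are studied in [5], and the maximum of a vector periodogram in [6].

The closest separation-free results concern detection in one channel. Juditsky and Nemirovski [7] test for oscillations beside known nuisance frequencies, with guarantees that lose a polynomial in the order. Ostrovskii [8] estimates and detects signals with arbitrary complex poles, optimally up to logarithmic factors. Guarantees for order selection appear in [9, 10, 11, 12]. Norms and spiked spectra of random Toeplitz and block-Hankel matrices are treated in [13, 14, 15]; these describe a particular matrix and do not bound all rules.

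What is added here is the exact dependence of the counting threshold on the number of channels, on the damping and on ignorance of the spatial covariance, with a growing number of unknown poles.

Several devices are borrowed. Scale-dependent thresholds come from [16], and the choice of the smallest model that passes them from [17]. Near-orthogonality of distant clusters was proved in [18] for small clusters on the unit circle. The version needed here uses a polynomial in the manner of Halász [19]. Section 5 uses Hotelling's statistic, whose loss of power by the factor $\sqrt{1-m/N}$ is known from [20]. The lower bounds use the truncated second moment [21] and the priors of Kiefer and Schwartz [22].

## 2 Oscillatory signal model

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $C$ is an absolute constant that may change from line to line. We assume that $N$ exceeds an absolute constant and fix an integer $D$ with

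$$\log N\le D\le N^{1/10}.$$

### 2.1 Order and gap

The recording is $X=S+E\in\mathbb R^{m\times N}$, with times $t=0,\dots,N-1$. For a monic polynomial $p=\sum_i p_ix^i$ let

$$W_p=\Big\{s\in\mathbb C^N:\ \sum_i p_is_{t+i}=0\ \text{ for }0\le t<N-\deg p\Big\},$$

and let $P_p$ be the orthogonal projection on it. The space has dimension $\deg p$. It is spanned by the atoms $(z^t)_t$ at the roots $z$ of $p$, together with their derivatives in $z$ at multiple roots. If $\deg pq\le N$, then $W_p+W_q\subset W_{pq}$ and $W_p\cap W_q=W_{\gcd(p,q)}$.

The *order* $d$ of $S$ is the least degree of a real monic $p$ such that all rows of $S$ lie in $W_p$. The roots of this $p$ are the *poles* of $S$. We always assume $d\le D$. For the signals of [1], $d=2\mu$ is the rank of $\mathcal H_L(S)$. A factorization $p=p_1p_2$ into coprime real factors splits $S$ uniquely into parts $S_1+S_2$, and their column spaces lie in that of $S$.

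The *gap* of $S$ is

$$\Delta(S)=\inf\{\|S-Y\|:\ Y\text{ has order}<d\}=\inf_{\deg q<d}\|S(I-P_q)\|,\qquad \Delta(0)=\infty,$$

where $q$ is real and monic. For resolved modes, $\Delta^2$ is essentially the energy of the weakest mode (Corollary 1).

### 2.2 Lifetimes and distances of poles

For $z\in\mathbb C$ let $\hat z$ be the point among $z,\bar z,1/z,1/\bar z$ that lies in the closed upper half of the unit disc. The *lifetime* of $z$ is

$$n(z)=\min\{N,(1-|\hat z|)^{-1}\}.$$

Put

$$\varepsilon=D^4/N,\qquad \eta=D^{-4},\qquad \Lambda=14\log D,\qquad \alpha(z)=1+\varepsilon-|\hat z|^2 .$$

Then $n(z)\alpha(z)\le2D^4$. Let $\operatorname{dist}(z,w)$ be the hyperbolic distance between $\hat z$ and $\hat w$ in the disc of radius $\sqrt{1+\varepsilon}$:

$$\sinh\frac{\operatorname{dist}(z,w)}2=\frac{\sqrt{1+\varepsilon}\,|\hat z-\hat w|}{\sqrt{\alpha(z)\alpha(w)}}. \tag{2}$$

Distances between poles refer to this pseudometric. Two roots are *linked* if their distance is at most $\Lambda$. A polynomial is *connected* if the graph of links on its roots, counted with multiplicity, is connected.

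For $1\le k\le D$, a signal is *$k$-crowded* if no ball of radius $4k\Lambda$ contains more than $k$ of its poles, counted with multiplicity. This is automatic when $d\le k$. We write $\mathcal S(k,n)$ for the $k$-crowded signals of order at most $D$ whose poles have lifetimes at most $n\le N$.

Asymptotic statements refer to the regime

$$N\to\infty,\qquad k\log D=o(\log n), \tag{3}$$

in which $m,D,k,n$ may depend on $N$. It implies $D=N^{o(1)}$.

### 2.3 The threshold function

Let $\Theta=\Theta_m$ be the inverse of the increasing convex function $I_m(\theta)=\frac12(\theta-m\log(1+\theta/m))$ on $[0,\infty)$. The inequalities $I_m(\theta)\le\min(\theta^2/4m,\theta/2)$ and $1+2y+2y^2\le e^{2y}$ give

$$\max(2\sqrt{mx},2x)\le\Theta_m(x)\le2\sqrt{mx}+2x. \tag{4}$$

The function $\Theta$ is concave and subadditive. We have $\Theta(tx)\le t\Theta(x)$ for $t\ge1$, and by (4), $\Theta(tx)\le2\sqrt t\,\Theta(x)$ for $t\le1$. In particular $\Theta(k\log D)=o(\Theta(\log n))$ under (3).

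## 3 Geometry of the signal subspaces

### 3.1 Distant poles

**Lemma 1 (Near-orthogonality)** *Let $p,q$ be monic with $\deg pq\le2D$, and let every root of $p$ be at distance more than $\Lambda$ from every root of $q$. Then*

$$\|P_{pq}-P_p-P_q\|\le\eta\qquad\text{and}\qquad\|P_pP_q\|\le\eta .$$

*Proof.* Identify $\mathbb C^N$ with the polynomials of degree less than $N$, with the norm of $L^2$ on the unit circle. The complex conjugate of $W_h$ is the orthogonal complement of the multiples of $h$. Conjugation preserves the norms in question, so we work with these complements.

Fix a monic $h$ of degree $j\le2D-2$ and put $r=N-1-j$. Let $\mathcal K$ be the reproducing kernel of the polynomials $\varphi$ of degree at most $r$ under the norm $\|h\varphi\|$. Then $P_{h(x-z)}-P_h$ projects on the unit vector $e_z=h\,\mathcal K(\cdot,z)/\sqrt{\mathcal K(z,z)}$.

*Step 1.* We show that for $|z|\le1$,

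$$\frac{|\mathcal K(z,0)|^2}{\mathcal K(0,0)\,\mathcal K(z,z)}\le\alpha(z). \tag{5}$$

On the circle, $|h(x)|=M\prod_{i=1}^j|1-\zeta_ix|$ with $M>0$ and $|\zeta_i|\le1$. Hence $\|h\varphi\|\ge M|\varphi(0)|$, and $\mathcal K(0,0)\le M^{-2}$.

Put $\ell=\lfloor(N-1)/2D\rfloor$, $\varrho=N^{-1/\ell}$ and $\chi(y)=\sum_{i<\ell}(\varrho y)^i$. For $|y|\le1$,

$$|(1-y)\chi(y)|\le\frac{2}{1+\varrho}(1+\varrho^\ell)\le\kappa:=\exp\Big(\frac{\log N}{2\ell}+\frac1N\Big).$$

Since $\ell\ge N/4D$, we have $\kappa^{4D}\le e^{\varepsilon}$. The polynomial $\varphi(x)=(x-z)\chi(\bar zx)\prod_i\chi(\zeta_ix)$ has degree at most $r$ and vanishes at $z$. It satisfies $|\varphi(0)|=|z|$ and $\|h\varphi\|^2\le M^2e^\varepsilon$. Therefore

$$\mathcal K(0,0)-\frac{|\mathcal K(z,0)|^2}{\mathcal K(z,z)}=\max_{\varphi(z)=0}\frac{|\varphi(0)|^2}{\|h\varphi\|^2}\ge|z|^2e^{-\varepsilon}\,\mathcal K(0,0),$$

which gives (5).

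*Step 2.* Let $\phi$ be the orthonormal polynomial of degree $r$ for the weight $|h|^2$, and let $\phi^*(x)=x^r\overline{\phi(1/\bar x)}$. The Christoffel–Darboux formula [23, Theorem 2.2.7] reads

$$(1-z\bar w)\,\mathcal K(z,w)=\phi^*(z)\overline{\phi^*(w)}-z\bar w\,\phi(z)\overline{\phi(w)} .$$

Taking $w=0$ turns (5) into $|\phi^*(z)|^2\le\alpha(z)\mathcal K(z,z)$ for $|z|\le1$. Taking $w=z$ shows that $|z\phi(z)|\le|\phi^*(z)|$ in the closed disc, with the reverse inequality outside.

For $|z|>1$ put $z^*=1/\bar z$. Reversal of polynomials preserves the norm, so $\mathcal K(z,z)=|z|^{2r}\mathcal K(z^*,z^*)$. Also $|\phi(z)|=|z|^r|\phi^*(z^*)|$. Thus for every $z$,

$$\max\big(|\phi^*(z)|^2,|z\phi(z)|^2\big)\le\max(1,|z|^2)\,\alpha(z)\,\mathcal K(z,z).$$

Whether none, one or both of $z,w$ lie outside the disc,

$$|1-z\bar w|\ge\max(1,|z|)\max(1,|w|)\,|\hat z-\hat w|.$$

The formula and (2) now give

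$$|\langle e_z,e_w\rangle|\le\frac{2\sqrt{\alpha(z)\alpha(w)}}{|\hat z-\hat w|}\le\frac3{\sinh(\operatorname{dist}(z,w)/2)} .$$

*Step 3.* For $z\ne w$, the operator $P_{h(x-z)(x-w)}-P_h$ projects on the span of $e_z$ and $e_w$. On that span $e_ze_z^*+e_we_w^*$ has eigenvalues $1\pm|\langle e_z,e_w\rangle|$. Hence

$$\|P_{h(x-z)(x-w)}-P_{h(x-z)}-P_{h(x-w)}+P_h\|=|\langle e_z,e_w\rangle| .$$

Adjoin the roots of $p$ and of $q$ one at a time. Then $P_{pq}-P_p-P_q$ is a telescoping sum of at most $D^2$ such second differences. Its norm is at most $3D^2/\sinh(\Lambda/2)\le\eta$. Multiplying it on the right by $P_q$ gives $-P_pP_q$. □

### 3.2 Nets of waveforms

We use three sets of real unit vectors. The set $\mathcal V_j$ consists of those of order at most $j$. The set $\mathcal U_j(z)$ consists of those lying in $W_f$ for some connected real monic $f$ of degree at most $j$ with $f(z)=0$. The set $\mathcal U_{j,\nu}$ is the union of the $\mathcal U_j(z)$ over all $z$ with $n(z)\le\nu$. A net is always a subset of the set it approximates.

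**Lemma 2 (Sizes of nets)** *Let $1\le j\le5D$. The set $\mathcal V_j$ has a $(1/N)$-net of size at most $N^{Cj}$. The sets $\mathcal U_j(z)$ and $\mathcal U_{j,\nu}$ have $\eta$-nets of sizes at most $D^{Cj}$ and $\nu D^{Cj}$.*

*Proof.* Let $|z|\le1$ and $\deg F\le N-2$. The least eigenvalue of a tridiagonal Toeplitz matrix gives

$$\|(x-z)F\|^2\ge\big(1+|z|^2-2|z|\cos(\pi/N)\big)\|F\|^2\ge\|F\|^2/n(z)^2 .$$

Comparing $(x-z)F$ with $(x-w)F$ for multiples $F$ of $h$ yields

$$\|P_{h(x-z)}-P_{h(x-w)}\|\le n(z)|z-w|.$$

For $|z|>1$, use the factors $1-x/z$ and $1-x/w$ to get the bound $n(z)|1/z-1/w|$.

The function $\log\alpha$ is $1$-Lipschitz for $\operatorname{dist}$. By (2), $|\hat z-\hat w|\le\alpha(z)\operatorname{dist}(z,w)$ when the distance is at most one. So moving $\hat z$ by a distance $\theta\le1$, and unfolding it in the same way as before, changes the projection by at most $2D^4\theta$.

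Let $\delta\in\{1/N,\eta\}$ and $\theta=\delta/(40D^5)$. Choose a maximal $\theta$-separated subset $Z$ of the half-disc with the origin removed. Comparison of hyperbolic areas shows that a ball of radius $R$ contains at most $Ce^R\theta^{-2}$ points of $Z$. The points of lifetime at most $\nu$ lie within distance $\log(3\nu)$ of the origin.

Round every root to one of the four unfoldings of a point of $Z$. This changes the projection by at most $\delta/4$ in total. The number of choices for a rounded root is at most:

- $N^C$ for an arbitrary root;
- $\nu D^C$ for a root of lifetime at most $\nu$, when $\delta=\eta$;
- $Cje^{\Lambda+2\theta}\theta^{-2}\le D^C$ for a root linked to an earlier one, when $\delta=\eta$.

The roots of a connected polynomial can be listed from any starting root so that each later root is linked to an earlier one. Finally, the unit ball of each rounded space has a $\delta/4$-net of size at most $(12/\delta)^{2j}$. This gives covers of the stated sizes by balls of radius $\delta/2$. Keep one point of the set from each ball that meets it. □

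The lifetime enters the last bound to the first power, whatever the size of the cluster. This is the source of the sharp constant.

### 3.3 Where a smaller model fails

**Lemma 3 (Localization)** *Let $S$ be $k$-crowded with polynomial $p$ of degree $d\le D$, and let $q$ be real and monic with $\deg q<d$. There are real factorizations $p=p_1p_2$ and $q=q_1q_2$ with the following properties.*

*(i) $\deg q_1<\deg p_1$, and $p_1q_1$ is connected of degree at most $2k$.*

*(ii) No root of $p_1q_1$ is linked to a root of $p_2q_2$.*

*(iii) For every real $Y$ with rows in $W_q$, the corresponding parts satisfy $\|S_i-Y_i\|\le(1-\eta^2)^{-1/2}\|S-Y\|$ for $i=1,2$.*

*Proof.* Form the graph of links on the roots of $p$ and $q$ together. Some component has more roots of $p$ than of $q$; let it define $p_1$ and $q_1$. These polynomials are real, because conjugate roots are at distance zero.

Suppose the component has more than $2k$ vertices. Take a maximal set of $J$ vertices at mutual graph distance more than $4k$. The graph balls of radius $2k$ around them are disjoint, and each has at least $2k+1$ vertices. The graph balls of radius $4k$ cover the component, and each has at most $k$ roots of $p$. So at most $kJ$ out of at least $(2k+1)J$ vertices are roots of $p$, a contradiction. This proves (i) and (ii).

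By Lemma 1, $\|f_1+f_2\|\ge\sqrt{1-\eta^2}\,\|f_i\|$ for $f_i\in W_{p_iq_i}$. Applying this to every linear combination of the rows of $S-Y$ gives (iii). □

**Corollary 1 (Gap of separated modes)** *(i) Let a $k$-crowded signal of order at most $D$ be a sum of parts $S^{(l)}$, where poles of different parts are more than $2k\Lambda$ apart. Then*

$$\sqrt{1-\eta^2}\,\min_l\Delta(S^{(l)})\le\Delta(S)\le\min_l\Delta(S^{(l)}).$$

*(ii) Let $z$ be more than $\Lambda$ away from every real number. Let $u\in W_{(x-z)(x-\bar z)}$ be a real unit vector and let $a\ne0$. Then $\sqrt{1-\eta^2}\,\|a\|\le\Delta(au^\top)\le\|a\|$.*

*Proof.* (i) Lowering the order of one part lowers the order of $S$, which gives the upper bound. For the lower bound, apply Lemma 3 to any $Y$ of smaller order. All roots of $p_1$ belong to one part $S^{(l)}$, and $S^{(l)}-(S_1-Y_1)$ has smaller order than $S^{(l)}$. Hence $\|S_1-Y_1\|\ge\Delta(S^{(l)})$, and (iii) applies.

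(ii) By Lemma 1, $\|P_{x-w}u\|\le\eta$ for every real $w$. □

## 4 Estimating the number of oscillatory modes

**The rule.** For $1\le j\le2D$ and every power of two $\nu\in[1,2N)$, fix an $\eta$-net $\mathcal D_{j,\nu}$ of $\mathcal U_{j,\nu}$ from Lemma 2. Put

$$x_{j,\nu}=\log|\mathcal D_{j,\nu}|+4\log D\le\log\nu+Cj\log D .$$

Given a centring $s\in\mathbb R$ and a real monic $q$, define

$$T(q,u)=\|Xv\|^2-s\|v\|^2,\qquad v=(I-P_q)u .$$

For non-negative thresholds $\tau_{j,\nu}$ and $\tau_*$, call $q$ *accepted* if

$$T(q,u)\le\tau_{j,\nu}\ \text{ for all }j,\nu\text{ and }u\in\mathcal D_{j,\nu},\qquad T(q,u)\le\tau_*\ \text{ for all }u\in\mathcal V_{2D}. \tag{6}$$

The count $\widehat d$ is the least degree of an accepted polynomial, or $D$ if none of degree at most $D$ is accepted. For conjugate pole pairs, $\widehat\mu=\widehat d/2$.

**Three floors.** Let $S\in\mathcal S(k,n)$ have polynomial $p$, and put $A=E^\top E-sI$. Let $\Pi$ project on the column space of $S$. For a pole $z$, let $\Pi_z$ project on the column space of the part of $S$ carried by the poles within $2k\Lambda$ of $z$. Its rank is at most $k$. The *scan*, *local* and *global* floors are

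$$\rho_{j,\nu}=\max_{u\in\mathcal D_{j,\nu}}u^\top(I-P_p)A(I-P_p)u,$$

$$\rho_0=\max_{p(z)=0}\ \sup_{v\in\mathcal U_{2k}(z)}\max\big(|v^\top Av|,\|\Pi_zEv\|^2\big),$$

$$\rho_*=\sup_{v\in\mathcal V_{5D}}\max\big(|v^\top Av|,\|\Pi Ev\|^2\big).$$

If real vectors $v,v'$ lie in a common $W_f$, with $f$ real of degree at most $5D$, then

$$|v^\top Av'|\le\rho_*\|v\|\|v'\|,\qquad\|\Pi Ev\|\le\sqrt{\rho_*}\,\|v\|. \tag{7}$$

Below, $\bar n$ is the power of two in $[n,2n)$.

**Theorem 1 (Oracle guarantee with leading coefficient one)** *Let $S\in\mathcal S(k,n)$ have order $d$. Let $E$ and $s$ be arbitrary, and let $\tau_*\ge\rho_*$.*

*(a) If $\tau_{j,\nu}\ge\rho_{j,\nu}$ for all $j,\nu$, then $\widehat d\le d$.*

*(b) No polynomial of degree less than $d$ is accepted if*

$$\Delta(S)>\sqrt{\tau_{2k,\bar n}}+3\sqrt{\rho_0}+6D^{-2}\sqrt{\tau_*}. \tag{8}$$

*Under both conditions, $\widehat d=d$.*

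*Proof.* Since $S(I-P_p)=0$, the hypotheses of (a) make $p$ accepted.

For (b), suppose that $q$ is accepted and $\deg q<d$. Put $Y=SP_q$ and $R=S-Y$.

*The residual is bounded.* A top right singular vector of $R$ lies in $\mathcal V_{2D}$ and is orthogonal to $W_q$. The second test in (6) and the bounds (7) give $\|R\|^2-2\|R\|\sqrt{\tau_*}-\tau_*\le\tau_*$. Hence $\|R\|\le3\sqrt{\tau_*}$.

*A local witness exists.* Take the factorizations of Lemma 3 and a root $z$ of $p_1$. The signal $S_2+S_1P_{q_1}$ has order less than $d$, so $\|S_1(I-P_{q_1})\|\ge\Delta(S)$. Let $v_0$ be a top right singular vector of this matrix, and put $y=S_1v_0$. Then

$$v_0\in W_{p_1q_1},\qquad v_0\in\mathcal U_{2k}(z),\qquad v_0\perp W_{q_1},\qquad\Pi_zy=y,\qquad\|y\|\ge\Delta(S).$$

Choose $u\in\mathcal D_{2k,\bar n}$ within $\eta$ of $v_0$, and let $v=(I-P_q)u$. By Lemma 1,

$$\|P_qv_0\|\le\|P_{q_1}v_0\|+\|P_{q_2}v_0\|+\eta\le2\eta,$$

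so $\|v-v_0\|\le3\eta$. Since $Sv=Ru$ and $Y_1v_0=0$,

$$w:=Sv-y=R(u-v_0)+(S_2-Y_2)v_0 .$$

Lemmas 1 and 3 give $\|w\|\le3\eta\|R\|\le9\eta\sqrt{\tau_*}$. Also $\Pi w=w$.

*The noise cannot hide the witness.* The vectors $v$ and $v_0$ lie in a common space of order at most $5D$. By (7),

$$|\langle y,Ev\rangle|\le\|y\|\big(\sqrt{\rho_0}+3\eta\sqrt{\tau_*}\big),\qquad|\langle w,Ev\rangle|\le9\eta\tau_*,\qquad v^\top Av\ge-\rho_0-6\eta\tau_* .$$

With $b=\sqrt{\rho_0}+12\eta\sqrt{\tau_*}$, acceptance therefore implies

$$\tau_{2k,\bar n}\ge\|y+w\|^2+2\langle y+w,Ev\rangle+v^\top Av\ge\|y\|^2-2b\|y\|-\rho_0-24\eta\tau_* .$$

Thus $\|y\|\le\sqrt{\tau_{2k,\bar n}}+2b+\sqrt{\rho_0}+5\sqrt{\eta\tau_*}$. Since $24\sqrt\eta\le1$, this contradicts (8). □

In (1), the floor that can create a false mode is also allowed to cancel a true one. In (8), cancellation is governed by the noise near the true poles. For random noise this local floor is small, as the next lemma shows. Put $G=D^3\Theta(1)$.

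**Lemma 4 (Noise floors)** *Let $S\in\mathcal S(k,n)$ be deterministic and let $s=m$. Suppose that for every fixed unit vector $v$ and every fixed orthogonal projection $\Pi'$ of rank $r$ in $\mathbb R^m$,*

$$\mathbb E\,e^{t\|\Pi'Ev\|^2}\le(1-2t)^{-r/2}\quad(0\le t<\tfrac12),\qquad\mathbb E\,e^{-t\|Ev\|^2}\le e^{-mt+3mt^2/2}\quad(t\ge0). \tag{9}$$

*Then, with probability at least $1-1/(2D)$,*

$$\rho_{j,\nu}\le\Theta(x_{j,\nu})\ \text{ for all }j,\nu,\qquad\rho_*\le G,\qquad\rho_0\le C\,\Theta(k\log D).$$

*Proof.* By Chernoff's bound and (4), each of the events

$$\|\Pi'Ev\|^2>r+\Theta_r(x),\qquad\|Ev\|^2<m-2\Theta(x) \tag{10}$$

has probability at most $e^{-x}$. There are at most $4D^2$ pairs $(j,\nu)$, and $\|(I-P_p)u\|\le1$. So the bounds on the scan floors fail with probability at most $4/D^2$.

Apply (10) with $x=3N$ on a $1/4$-net of the unit sphere of size at most $9^N$. This gives $\|A\|\le CN\Theta(1)$ and $\|\Pi E\|^2\le CN$. Apply it with $x=CD\log N$ on the $(1/N)$-net of $\mathcal V_{5D}$. Together these give $\rho_*\le CD^2\Theta(1)\le G$.

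Finally apply (10) with $x=Ck\log D$ on the $\eta$-nets of the at most $D$ sets $\mathcal U_{2k}(z)$. On these nets both quantities defining $\rho_0$ are at most $C\Theta(k\log D)$. By (7), passing to the whole sets costs at most a factor two and an additive $2\eta G\le\Theta(1)$.

For large $C$, each of these last three applications fails with probability at most $D^{-2}$. □

**Unknown variance.** Define, with $q$ real and monic,

$$\widehat\sigma^2=\inf_{\deg q=D}\frac{\|X(I-P_q)\|_F^2}{m(N-D)} .$$

**Theorem 2 (Count in white noise)** *Let the entries $e$ of $E$ be independent, of variance $\sigma^2$, and strictly sub-Gaussian: $\mathbb E\exp(te)\le\exp(t^2\sigma^2/2)$ for all real $t$. Use the rule (6) with*

$$s=m\widehat\sigma^2,\qquad\tau_{j,\nu}=(1+1/D)\,\widehat\sigma^2\,\Theta(x_{j,\nu}),\qquad\tau_*=2\widehat\sigma^2G .$$

*For every $m$ and every $S\in\mathcal S(k,n)$ of order $d$, we have $\mathbb P(\widehat d\le d)\ge1-1/D$. Moreover $\mathbb P(\widehat d=d)\ge1-1/D$ if*

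$$\Delta(S)/\sigma>\sqrt{\Theta_m(\log n)}+C\sqrt{\Theta_m(k\log D)}. \tag{11}$$

*Under (3), for any fixed $\gamma>0$ and large $N$, it suffices that $\Delta(S)^2\ge(1+\gamma)\sigma^2\Theta_m(\log n)$.*

*Proof.* The rule is invariant under scaling, so let $\sigma=1$. For a unit $v$, the coordinates of $Ev$ are independent and strictly sub-Gaussian with variance one. Introduce an independent standard Gaussian vector $g$, as in [24]:

$$\mathbb E\,e^{t\|\Pi'Ev\|^2}=\mathbb E\,e^{\sqrt{2t}\langle\Pi'g,Ev\rangle}\le\mathbb E\,e^{t\|\Pi'g\|^2}=(1-2t)^{-r/2}.$$

Expanding the sub-Gaussian inequality at zero shows that the fourth moments of the coordinates are at most three. With $e^{-y}\le1-y+y^2/2$ for $y\ge0$, this gives the second bound in (9). So Lemma 4 applies to $A_0=E^\top E-mI$.

The same tail bounds for the $mN$ entries give $|\operatorname{tr}A_0|\le2\Theta_{mN}(2\log D)\le\sqrt N\,G$, except with probability $2/D^2$. We work on the intersection of these events.

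For $\deg q=D$ and $R=S(I-P_q)$,

$$\|X(I-P_q)\|_F^2=m(N-D)+\operatorname{tr}A_0-\operatorname{tr}(P_qA_0)+\|R\|_F^2+2\langle R,E\rangle .$$

Here $|\operatorname{tr}(P_qA_0)|\le DG$. The sum of the last two terms is at least $-\|\Pi EP_{pq}\|_F^2\ge-2DG$, and it vanishes when $p$ divides $q$. Since $N\ge D^{10}$ and $\Theta(1)\le4m$,

$$|s-m|\le\frac{(\sqrt N+3D)G}{N-D}\le\frac{2\Theta(1)}{D^2},\qquad|\widehat\sigma^2-1|\le\frac8{D^2}.$$

Replacing the centring $m$ by $s$ raises each floor by at most $2\Theta(1)/D^2$. Hence all thresholds lie above their floors, and $\rho_0\le C\Theta(k\log D)$.

Subadditivity and the bound $\Theta(\log n)\le D\Theta(1)$ give $\tau_{2k,\bar n}\le\Theta(\log n)+C\Theta(k\log D)$. Also $D^{-4}\tau_*\le\Theta(1)$. So (11) implies (8), and Theorem 1 applies. □

Gaussian, symmetric uniform and random-sign noise all satisfy the hypothesis. No bound is imposed on the ratio between the strongest and the weakest mode.

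## 5 Spatially correlated noise

Let the columns of $E$ now be independent $\mathcal N(0,\Sigma)$, with $\Sigma$ positive definite and unknown. The experiments of [1, Section 6.5] restore the count by whitening with the true covariance. When $m$ is comparable to $N$, the sample covariance is not consistent in spectral norm, so we use a statistic that is invariant under mixing of the channels.

Let $Q_q$ project on the row space of $X(I-P_q)$. Put $c=m/N$ and

$$T'(q,u)=N\|Q_qv\|^2-m\|v\|^2,\qquad v=(I-P_q)u .$$

We use three standard facts about an $m\times N$ standard Gaussian matrix $E$ with $m\le N$ [25, 26].

- The matrix $(EE^\top)^{-1/2}E$ is uniform among matrices with orthonormal rows, and is independent of $EE^\top$.
- If $V$ has $r$ orthonormal columns, then $(V^\top(EE^\top)^{-1}V)^{-1}$ is a standard $r\times r$ Wishart matrix with $N-m+r$ degrees of freedom.
- $\mathbb P(\|E\|>\sqrt m+\sqrt N+t)\le e^{-t^2/2}$.

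**Theorem 3 (Count with unknown spatial covariance)** *Assume (3) and $m/N\le c_0<1$, and fix $\gamma>0$. Use the rule (6) with $T'$ in place of $T$ and with*

$$\tau_{j,\nu}=(1+\gamma/2)\sqrt{1-c}\;\Theta(x_{j,\nu}),\qquad\tau_*=G.$$

*Then $\mathbb P(\widehat d=d)\to1$, uniformly over all positive definite $\Sigma$ and all $S\in\mathcal S(k,n)$ with*

$$\Delta(\Sigma^{-1/2}S)^2\ge(1+\gamma)\,\frac{\Theta_m(\log n)}{\sqrt{1-m/N}}. \tag{12}$$

*Proof.* By invariance take $\Sigma=I$. Constants in $O(\cdot)$ may depend on $c_0$.

*Step 1: the true polynomial is accepted.* Put $N'=N-d$. For a fixed unit $v\perp W_p$, the variable $H=\|Q_pv\|^2$ has the law of $\chi_m^2/(\chi_m^2+\chi^2_{N'-m})$, with independent terms. Apply Chernoff's bound to $(N'-m)\chi^2_m-(m+\theta)\chi^2_{N'-m}$ with parameter $\theta/(2N'(m+\theta))$. This gives

$$\mathbb P\Big(H\ge\frac{m+\theta}{N'+\theta}\Big)\le e^{-I'(\theta)},\qquad I'(\theta)=\frac{N'}2\log\Big(1+\frac\theta{N'}\Big)-\frac m2\log\Big(1+\frac\theta m\Big).$$

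Let $1\le x\le N^{1/4}$ and $\theta=(1+\gamma/4)\Theta(x)/\sqrt{1-c}$. We claim that $I'(\theta)\ge x$ for large $N$, uniformly in $x$. It suffices to check two kinds of subsequence.

- If $m/x$ is bounded, then $\theta^2/N\to0$, and $I'(\theta)=I_m(\theta)-o(1)\ge(1+\gamma/4)x-o(1)$.
- If $m/x\to\infty$, then $I'(\theta)\sim(1-c)\theta^2/4m\sim(1+\gamma/4)^2x$.

Moreover

$$N\frac{m+\theta}{N'+\theta}-m=\frac{\theta(N-m)+md}{N'+\theta},\qquad\frac{md}N=o(\sqrt m).$$

Hence, for large $N$,

$$\mathbb P\big(NH-m>(1+\gamma/2)\sqrt{1-c}\;\Theta(x)\big)\le e^{-x}.$$

A union bound gives the first tests in (6). For the second test, use this bound with $x=CD\log N$ on the $(1/N)$-net of $\mathcal V_{2D}$. The quadratic form $T'(p,\cdot)$ has norm at most $N$, so the net loses at most $2$. Thus $p$ is accepted with probability tending to one.

*Step 2: an auxiliary recording.* Put

$$B=(EE^\top)^{-1/2},\qquad U=BE,\qquad\widetilde E=\sqrt N\,U,\qquad\widetilde S=(1-c)\sqrt N\,BS,\qquad\widetilde X=\widetilde S+\widetilde E .$$

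Condition on $B$. Then $\widetilde S$ is deterministic and has the poles of $S$. For unit $v$, the variable $\|\Pi'\widetilde Ev\|^2$ is $N$ times a Beta$(r/2,(N-r)/2)$ variable. Multiplying that Beta variable by an independent $\chi^2_N$ gives $\chi^2_r$, so Jensen's inequality gives (9). By Lemma 4, with probability tending to one the floors of $\widetilde X$ at $s=m$ satisfy $\rho_*\le G$ and $\rho_0\le C\Theta(k\log D)$.

Apply the Wishart fact to an orthonormal basis of the column space of $S$, of dimension at most $D=o(N)$. With probability tending to one, $\|By\|^2\ge(1-o(1))\|y\|^2/(N-m)$ for all $y$ in that space. Therefore

$$\Delta(\widetilde S)^2\ge(1-o(1))(1-c)\Delta(S)^2\ge(1+\gamma-o(1))\sqrt{1-c}\;\Theta(\log n). \tag{13}$$

The rest of the proof is deterministic on these events. Suppose that $q$ is accepted under $T'$ and $\deg q<d$. Put

$$R=BS(I-P_q),\qquad r=\|R\|,\qquad Q=U^\top U,\qquad g_0=G/N=o(1).$$

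Let $\Pi$ project on the column space of $\widetilde S$. For vectors as in (7),

$$|v^\top(Q-cI)v'|\le g_0\|v\|\|v'\|,\qquad\|\Pi Uv\|\le\sqrt{g_0}\,\|v\|. \tag{14}$$

The range of $Q_q$ is the row space of $(U+R)(I-P_q)$. So for $v\perp W_q$ and every $\xi\in\mathbb R^m$,

$$\|v\|^2-\|Q_qv\|^2\le\|v-(U+R)^\top\xi\|^2. \tag{15}$$

*Step 3: $r^2=O(g_0)$.* Let $v$ be a top right singular vector of $R$. Put $\beta=1-\|Uv\|^2$, which is at least $(1-c_0)/2$ for large $N$. In (15) take

$$\xi=(1-t)(I-\Pi)Uv+tRv/r^2,\qquad t=\beta\min(r^2,1)/4 .$$

Then

$$v-(U+R)^\top\xi=(1-t)(I-Q)v+U^\top\big((1-t)\Pi Uv-tRv/r^2\big).$$

The two terms are orthogonal. The squared norm is therefore at most

$$(1-t)\beta+2g_0+2t^2/r^2\le\beta+2g_0-\beta^2\min(r^2,1)/8.$$

Hence $\|Q_qv\|^2\ge c-3g_0+\beta^2\min(r^2,1)/8$. Acceptance gives $\|Q_qv\|^2\le c+g_0$, so $r^2=O(g_0)$.

*Step 4: comparison of the statistics.* Let $u\in\mathcal V_{2D}$ and $v=(I-P_q)u$. Put

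$$y=Rv,\qquad\xi=Uv+(1-c)y=N^{-1/2}\widetilde Xv,\qquad g=R^\top\xi=R^\top\Pi\xi .$$

Then $g\in W_{pq}$ and $\|g\|=O(g_0)$. By (14),

$$\langle y,Ug\rangle=O(g_0^2),\qquad\langle(I-Q)v,g\rangle=(1-c)\langle y,\xi\rangle+O(g_0^2).$$

The right side of (15) is thus

$$\begin{aligned}\|(I-Q)v-(1-c)U^\top y-g\|^2&=\|v\|^2-\|Uv\|^2+(1-c)^2\|y\|^2-2(1-c)\langle y,\xi\rangle+O(g_0^2)\\&=\|v\|^2-\|\xi\|^2+O(g_0^2).\end{aligned}$$

Since $\Theta(1)\le4\sqrt N$, we have $Ng_0^2=D^6\Theta(1)^2/N=o(\Theta(1))$. Consequently

$$\|\widetilde Xv\|^2-m\|v\|^2\le T'(q,u)+\Theta(1).$$

So $q$ is accepted for the recording $\widetilde X$ under the statistic $T$, once all thresholds are raised by $\Theta(1)$. Theorem 1(b) then forces

$$\Delta(\widetilde S)^2\le(1+\gamma/2+o(1))\sqrt{1-c}\;\Theta(\log n),$$

which contradicts (13). □

## 6 Sharpness of the thresholds

### 6.1 A bound for all counting rules

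The lower bound holds around any admissible signal, and not only around zero.

**Theorem 4 (No exact count below the threshold)** *Assume (3) with $k\ge2$, and fix $\gamma\in(0,1)$. Let the columns of $E$ be independent $\mathcal N(0,\Sigma)$. Consider either of two cases:*

*(a) $\Sigma=I$ is known, $m$ is arbitrary, and $\Gamma=\Theta_m(\log n)$;*

*(b) $\Sigma$ is unknown, $m/N\le c_0<1$, and $\Gamma=\Theta_m(\log n)/\sqrt{1-m/N}$.*

*Let $S_0\in\mathcal S(k,n)$ have order at most $D-2$ and satisfy $\Delta(S_0)^2\ge\Gamma$; the choice $S_0=0$ is allowed. Then every counting rule satisfies*

$$\liminf_{N\to\infty}\ \sup\ \mathbb P(\widehat d\ne\operatorname{order}S)\ge\tfrac12 .$$

*The supremum is over the admissible $\Sigma$ and the $S\in\mathcal S(k,n)$ that equal $S_0$ or $S_0$ plus one mode and satisfy $\Delta(\Sigma^{-1/2}S)^2\ge(1-\gamma)\Gamma$.*

*Proof.* Put $x=\log n$, $\theta=(1-\gamma/2)\Gamma$ and $Y=X-S_0$.

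*The added modes.* Let $\varrho=1-1/n$ if $n<N$, and $\varrho=1$ if $n=N$. Take poles $z_j=\varrho e^{\mathrm i\omega_j}$, with frequencies in $[\pi/3,2\pi/3]$ at spacing $D^{Ck}/n$. By (2), for large $C$ and $N$ they are more than $16k\Lambda$ apart and more than $\Lambda$ from every real number. Discard the at most $D$ of them that lie within $8k\Lambda$ of a pole of $S_0$. There remain $J=n^{1-o(1)}$ poles.

Let $u_j$ be the normalized vector $(\varrho^t\sin\omega_jt)_t$. By Lemma 1, $\kappa_{ij}=\langle u_i,u_j\rangle$ satisfies $|\kappa_{ij}|\le\eta\le x^{-4}$ for $i\ne j$. The signal $S_0+au_j^\top$ belongs to $\mathcal S(k,n)$. If $\Sigma\preceq I$, Corollary 1 shows that its squared whitened gap is at least

$$(1-o(1))\min(\Gamma,a^\top\Sigma^{-1}a).$$

*Reduction to likelihood ratios.* We shall construct a law $P_0$ under $S_0$ and laws $P_j$ under $S_0+au_j^\top$, by mixing over $a$ and $\Sigma\preceq I$. Under the alternatives, $a^\top\Sigma^{-1}a/\theta\to1$ in probability. The ratios $\mathcal L_j=dP_j/dP_0$ will satisfy, uniformly in the indices,

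$$P_j(\mathcal L_j\le J^{1-\gamma/4})\to1,\qquad\mathbb E_0\mathcal L_i\mathcal L_j\le1+o(1)\quad(i\ne j). \tag{16}$$

Then $J^{-1}\sum_j\mathcal L_j\mathbf 1\{\mathcal L_j\le J^{1-\gamma/4}\}$ has mean $1-o(1)$ and second moment at most $J^{-\gamma/4}+1+o(1)$. It tends to one in $L^1(P_0)$, and so does the untruncated average. The total variation distance between $P_0$ and $J^{-1}\sum_jP_j$ thus tends to zero, which proves the theorem. By passing to subsequences, it is enough to treat three cases.

*Case (a), $m$ bounded.* Fix $a$ with $\|a\|^2=\theta\sim(2-\gamma)x$. Under $P_j$, $\log\mathcal L_j$ is Gaussian with mean $\theta/2$ and variance $\theta$. Also $\mathbb E_0\mathcal L_i\mathcal L_j=e^{\theta\kappa_{ij}}\to1$. This gives (16).

*Case (a), $m\to\infty$.* Take $a\sim\mathcal N(0,(\theta/m)I)$. Under $P_j$, $\log\mathcal L_j$ has the law of

$$\frac\theta{2m}\chi_m^2-\frac m2\log(1+\theta/m).$$

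Its mean is $I_m(\theta)\le(1-\gamma/2)x$ by convexity. Its variance is $\theta^2/2m=o(x^2)$ by (4). Since $\theta^2/m\le16x^2$,

$$\mathbb E_0\mathcal L_i\mathcal L_j=(1-\theta^2\kappa_{ij}^2/m^2)^{-m/2}\to1.$$

*Case (b).* If $c\to0$, use case (a) with a smaller $\gamma$. Otherwise we may assume that $c$ converges to a limit in $(0,1)$. Put $\lambda=\theta/2c=O(\sqrt{Nx})$. For $\zeta\in\mathbb R^m$ let

$$\Sigma=(I+\zeta\zeta^\top)^{-1},\qquad a=\sqrt{2\lambda}\,\Sigma\zeta,\qquad b=\frac{\|\zeta\|^2}{1+\|\zeta\|^2},$$

so that $a^\top\Sigma^{-1}a=2\lambda b$. Following [22], give $\zeta$ a density proportional to $(1+\|\zeta\|^2)^{-N/2}$ under the null. Under the alternatives, multiply this density by $e^{\lambda b}$ and normalize. Both priors are proper because $m<N$. The law of $b$ is Beta$(m/2,(N-m)/2)$ under the first, and that law tilted by $e^{\lambda b}$ under the second.

Under alternative $j$, the joint density of $(\zeta,Y)$ is proportional to

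$$\exp\big(-\tfrac12\|Y\|_F^2-\tfrac12\|Y^\top\zeta\|^2+\sqrt{2\lambda}\,\zeta^\top Yu_j\big).$$

Under the null the last term is absent. Integration over $\zeta$ gives

$$\mathcal L_j=\exp\big(\lambda\,u_j^\top Qu_j-\psi(\lambda)\big),$$

where $Q$ projects on the row space of $Y$ and $\psi(\lambda)$ normalizes. Under $P_0$ the projection $Q$ is uniformly distributed. So $\psi$ is the logarithmic moment generating function of the same Beta law, and $u_j^\top Qu_j$ has the tilted law under $P_j$.

For tilts $t\in[0,2\lambda]$, the mode of the tilted density is $c+o(1)$. The second derivative of minus its logarithm at $y$ is

$$\frac{m/2-1}{y^2}+\frac{(N-m)/2-1}{(1-y)^2}.$$

This is at least $(N-4)/2$ everywhere, and is asymptotic to $N/(2c(1-c))$ near the mode. Rescaling by $\sqrt N$ around the mode and using dominated convergence gives, uniformly in $t$,

$$\psi'(t)=c+o(1),\qquad\psi''(t)\sim2c(1-c)/N .$$

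Hence $2\lambda b/\theta\to1$ in probability. Under $P_j$, $\log\mathcal L_j$ has variance $\lambda^2\psi''(\lambda)=O(x)$ and mean

$$\int_0^\lambda t\psi''(t)\,dt\sim\frac{(1-c)\theta^2}{4m}\sim(1-\gamma/2)^2x .$$

This is the first part of (16).

For the second part, diagonalize $u_iu_i^\top+u_ju_j^\top$. Under $P_0$, the sum $u_i^\top Qu_i+u_j^\top Qu_j$ then has the law of $(1+\kappa_{ij})Q_{11}+(1-\kappa_{ij})Q_{22}$. Write

$$Q=ww^\top+Q',\qquad w=\frac{Qe_1}{\sqrt{Q_{11}}}=\sqrt{Q_{11}}\,e_1+\sqrt{1-Q_{11}}\,f.$$

Here $f\perp e_1$ is a unit vector, and $Q'$ is a projection of rank $m-1$ that annihilates $e_1$ and $f$. The orthogonal maps fixing $e_1$ act transitively on such pairs $(f,Q')$ and preserve $Q_{11}$. So $(f,Q')$ is independent of $Q_{11}$.

Given $(f,Q')$, the entry $Q_{22}=(1-Q_{11})f_2^2+Q'_{22}$ is non-increasing in $Q_{11}$. Increasing functions of $Q_{11}$ and of $Q_{22}$ therefore have non-positive covariance, and

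$$\log\mathbb E_0\mathcal L_i\mathcal L_j\le\psi((1+\kappa_{ij})\lambda)+\psi((1-\kappa_{ij})\lambda)-2\psi(\lambda)=O(\eta^2x)\to0 .\qquad\square$$

**Corollary 2 (Resolved undamped modes)** *Let column $t$ of $S$ be $\sum_{l=1}^\mu a_l\sin(\omega_lt+\phi_l)$, with $a_l\in\mathbb R^m\setminus\{0\}$ and $2\mu\le D=N^{o(1)}$. Let the frequencies in $(0,\pi)$ be at least $D^C/N$ from one another and from $0$ and $\pi$. In white Gaussian noise, the asymptotic minimax threshold for an exact count is*

$$\min_l\|a_l\|^2=2\sigma^2\,\Theta_m(\log N)/N .$$

*With unknown spatial covariance and $m/N\le c_0<1$, it is*

$$\min_la_l^\top\Sigma^{-1}a_l=\frac{2\,\Theta_m(\log N)}{N\sqrt{1-m/N}} .$$

*Proof.* By (2), different pole pairs are more than $16\Lambda$ apart for large $C$. So $S\in\mathcal S(2,N)$. For a pole $z$ and $w\in[-1,1]$ we have $\alpha(z)=\varepsilon$ and $\alpha(w)\le3|z-w|$, so (2) also gives $\operatorname{dist}(z,w)>\Lambda$.

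Each waveform has squared norm $(1+o(1))N/2$. By Corollary 1,

$$\Delta(\Sigma^{-1/2}S)^2\sim\frac N2\min_la_l^\top\Sigma^{-1}a_l.$$

Theorems 2 and 3 give sufficiency. Theorem 4 with $S_0=0$ and $n=N$ gives necessity, since its alternatives have the stated form. □

### 6.2 Comparison with the Hankel condition

A signal $Y$ of order less than $d$ has $\operatorname{rank}\mathcal H_L(Y)<d$. Summing over the $L$ lags gives $\|\mathcal H_L(S-Y)\|^2\le L\|S-Y\|^2$. Hence $K\lambda_d\le L\Delta^2$.

In white Gaussian noise, comparison with the Frobenius norm gives $K\rho\ge(1-o(1))\sigma^2\max(K,mL)$ with probability tending to one. Condition (1) thus forces

$$\Delta^2\ge(4-o(1))\,\sigma^2\max(K/L,\,m).$$

For a single damped mode as in the proof of Theorem 4, we also have $\|\mathcal H_L(S)\|_F^2\le\sum_t(t+1)\|S_{\cdot t}\|^2=O(n\Delta^2)$. For such a mode, (1) forces $\Delta^2\gtrsim\sigma^2N/n$ at every window. Table 1 collects the consequences.

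Table 1: Values of $\Delta^2/\sigma^2$ in white Gaussian noise, to leading order, under (3).

| Setting | Forced by (1) | Sharp threshold |
|---|---|---|
| Undamped, $m$ fixed, $K\gg(mL)^2$ as in [1, Corollary 2] | $\gg\sqrt N$ | $2\log N$ |
| Undamped, $m\gg\log N$, any window | $\ge4m$ | $2\sqrt{m\log N}$ |
| One mode of lifetime $N^a$, $0<a<1$, $m$ fixed, any window | $\gtrsim N^{1-a}$ | $2a\log N$ |

For resolved undamped modes, fixed $m$, and $L$ and $K$ both proportional to $N$, condition (1) is itself of order $\log N$ (see [15]). There the gain is at most a constant factor.

## 7 Discussion

The threshold separates three effects. The lifetime sets the number of distinguishable frequencies and enters through $\log n$. Additional channels have no first-order cost while $m\ll\log n$; beyond that, the required energy grows like $\sqrt m$. An unknown spatial covariance has no first-order cost while $m\ll N$; in the proportional regime it costs the factor $(1-m/N)^{-1/2}$.

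Theorem 1 and condition (1) use different floors, and we do not claim that one implies the other for every noise matrix. They can be combined. With thresholds above their floors, neither rule overcounts, by Theorem 1(a) and [1, Proposition 1(a)]. The larger of the two counts is then exact whenever either count is.

The results have the following limits. Sharpness is proved for Gaussian noise that is white in time, under (3). For more crowded signals, Theorem 2 gives only a sufficient condition. The constants are large, so the theorems locate an asymptotic limit and do not calibrate a short record. The rules search over all recurrences of a given order, and no numerical experiments were made. Whether a fast algorithm attains the same thresholds is left open.
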